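\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathbf{H}}
\newcommand{\MI}{\mathbf{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Partial Bell sampling with slightly more memory is\\ polynomially optimal for every set of Pauli observables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{Pauli shadow tomography}, a learner receives copies of an $n$-qubit state $\rho$ and must approximate $\tr(P\rho)$ for each $P$ in a known set $A$ of Pauli strings. When $A$ contains all strings, a simple Clifford protocol makes near-optimal use of $k$ qubits of quantum memory: Bell-measure $k$ qubits across two copies and measure the rest in a stabilizer basis. For other sets, non-Clifford measurements or a memory that stays coherent over many copies might do far better.

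We show that a small amount of extra memory makes up for both resources, up to a polynomial. Suppose that an arbitrary adaptive protocol with $k$ qubits of persistent memory estimates $A$ to error $1/3$ from $T$ copies.
\begin{itemize}
\item For every $s\ge1$, partial Bell sampling in suitably chosen stabilizer codes, with $k+s$ qubits of memory, estimates all $|\tr(P\rho)|$ to error $\eps$ from $(2T)^{O(1+n/s)}/\eps^4$ copies. This is polynomial in $T$ for $s=0.01n$. A known single-copy step, which need not be Clifford, recovers the signs.
\item With no extra memory, $(2T)^{O(\log 2n)}/\eps^4$ copies suffice for all but $0.01n$ values of $k$, and $2^{O(\sqrt{n\log 2T})}/\eps^4$ copies suffice for every $k$.
\item Consequently, the fraction of a copy that must be stored to learn a family of Pauli sets from polynomially many copies is determined by a covering number. It is also determined by a linear program of size $2^{O(n)}$.
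\end{itemize}
These results concern sample complexity, not running time. The proof rounds low-rank states to stabilizer codes using an unbalanced approximate duality theorem, which we derive from the entropic polynomial Freiman--Ruzsa theorem.
\end{abstract}

\tableofcontents

\section{Introduction}

Storing one copy of a quantum state until the next one arrives can reduce the cost of learning exponentially. The standard example is the following task.

\begin{problem}[Pauli shadow tomography]\label{prob:main}
A nonempty set $A$ of non-identity $n$-qubit Pauli strings is given. From copies of an unknown state $\rho$, output numbers that, with probability at least $2/3$, are within $\eps$ of $\tr(P\rho)$ for all $P\in A$ simultaneously.
\end{problem}

For the set of all strings and constant $\eps$, single-copy measurements need about $2^n$ copies, whereas $O(n)$ copies suffice if a whole copy can be stored~\cite{HKP,CCHL,CGY,KGKB}. Chen, Gong and Ye~\cite{CGY} interpolated between these cases. Their protocol stores $k$ qubits of one copy, Bell-measures them against the next copy, and measures all other qubits in a stabilizer basis. It uses $O(n2^{n-k}/\eps^4)$ copies. They proved that the factor $2^{n-k}$ is necessary when the memory is reset after a few copies, and Tao and Shen~\cite{TS} proved it for persistent memory. Following~\cite{AS}, we call such a protocol \emph{partial Bell sampling}.

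For general $A$, the master theorem of~\cite{CGY} expresses the few-copy sample complexity as an optimization over all allowed measurements. It does not say what the good measurements look like. We address three questions that it leaves open.

\medskip
\noindent\textbf{(1) The shape of good protocols.} Partial Bell sampling can be run on the logical qubits of any stabilizer code. A general protocol can instead compress a copy into an arbitrary subspace of dimension $2^k$, and there are doubly exponentially many essentially different choices. Non-Clifford measurements are known to help for some sets, even at $k=0$~\cite{SLH}.
\begin{center}
\emph{Is there a set of Pauli observables for which memory has\\ a much better use than partial Bell sampling?}
\end{center}
Theorem~\ref{thm:main} shows that there is none, up to a polynomial in the number of copies and an arbitrarily small linear number of extra memory qubits.

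\medskip
\noindent\textbf{(2) The amount of memory needed.} Before choosing a protocol, one wants to know how large a register is needed for polynomially many copies to suffice.
\begin{center}
\emph{Can the memory requirement be read off from the set $A$?}
\end{center}
Corollary~\ref{cor:rate} identifies it, to leading order in $n$, through a covering problem in $\F_2^{2n}$ and through an explicit linear program.

\medskip
\noindent\textbf{(3) Long-lived memory.} The upper and lower bounds in the master theorem of~\cite{CGY} move apart exponentially in the number of copies over which the memory stays coherent.
\begin{center}
\emph{Can keeping the memory for more than two copies\\ give a superpolynomial advantage for some $A$?}
\end{center}
It cannot. This answer needs no extra memory if the two-copy protocol may be non-Clifford; see Theorem~\ref{thm:twocopy}.

\section{Our results}

Logarithms are in base $2$, and $C$ and all implied constants are absolute. We label Pauli strings $P_x$ by vectors $x\in V=\F_2^{2n}$ and regard $A$ as a subset of $V\setminus\{0\}$. Let $T_k(A)$ be the least number of copies with which Problem~\ref{prob:main} can be solved at $\eps=1/3$ using $k$ qubits of persistent memory (Definition~\ref{def:model}). This is also a lower bound for every smaller $\eps$.

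\subsection{Main theorem}

An \emph{$[[n,k]]$ code} will mean an $(n-k)$-dimensional subspace $K\le V$ whose strings commute pairwise. The strings commuting with all of $K$ form the subspace $K^\perp$.

Given such a code, apply a Clifford unitary that maps $K$, up to signs, to the $Z$-type strings on the last $n-k$ qubits. A round of partial Bell sampling does this to two copies of $\rho$. It measures the last $n-k$ qubits of each copy in the computational basis, and the remaining $k$ pairs of qubits in the Bell basis. Only $k$ qubits are stored between the copies. The round measures $P_x\otimes P_x$ for every $x\in K^\perp$, so its cost is governed by the following parameter.

\begin{definition}[Covering number]\label{def:zeta}
For $0\le k\le n$, let $\zeta_k(A)$ be the least $\zeta$ for which some random $[[n,k]]$ code $K$ satisfies $\Pr[x\in K^\perp]\ge1/\zeta$ for every $x\in A$. For $k>n$ put $\zeta_k(A)=1$.
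\end{definition}

The number $\zeta_0(A)$ is the fractional chromatic number of the anticommutation graph, used in~\cite{CGY,KGKB}. For the set of all non-identity strings, symmetry gives $\zeta_k=(4^n-1)/(2^{n+k}-1)\approx2^{n-k}$.

\begin{theorem}[Main theorem]\label{thm:main}
Let $0\le k<n$ and $1\le s\le n-k$ be integers, let $A$ be arbitrary, and put $T=T_k(A)$. Then
\[
\zeta_{k+s}(A)\le(2T)^{Cn/s}.
\]
Hence, for $0<\eps\le1/3$, partial Bell sampling with $k+s$ qubits of memory estimates $|\tr(P\rho)|$ for all $P\in A$ to error $\eps$, with probability at least $9/10$, from $(2T)^{O(n/s)}/\eps^4$ copies. A further $O(T/\eps^4)$ single-copy measurements, not necessarily Clifford, give the signed values to error $3\eps$, with overall probability at least $4/5$.

In both exponents, $n/s$ may be replaced by $\frac{k+s}{s}+\log\frac{n}{k+s}$.
\end{theorem}

The protocol being replaced may be adaptive, may use arbitrary instruments, and may never reset its memory. The replacement for the absolute values is nonadaptive, uses only Clifford gates, and keeps each stored qubit for one step. Since error $\eps$ always costs $\Omega(1/\eps^2)$ copies, the bound for $s=\Omega(n)$ is polynomial in the optimal $k$-qubit sample complexity at error $\eps$.

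The theorem is also a lower bound method. Suppose some distribution on $A$ gives mass at most $1/\zeta$ to $K^\perp$ for every $[[n,k+s]]$ code $K$. Then every protocol with $k$ qubits needs $\frac12\zeta^{s/(Cn)}$ copies. Thus it is enough to rule out stabilizer codes.

\subsection{Applying the main theorem}

\subsubsection{The memory needed for sample-efficient learning}

Let $\mathbf A=(A_n)$ be a sequence in which $A_n$ is a set of $n$-qubit strings. Its \emph{memory rate} is
\[
\alpha(\mathbf A)=\inf\{\alpha\in[0,1]:\ T_{\lfloor\alpha n\rfloor}(A_n)\text{ is polynomially bounded in }n\}.
\]
Definition~\ref{def:lp} gives a linear program with $O(4^n)$ variables and constraints, whose value we denote by $\lambda_k(A)$.

\begin{corollary}\label{cor:rate}
For every sequence $\mathbf A$, the memory rate is unchanged if $T_k$ is replaced in its definition by $\zeta_k$ or by $1/\lambda_k$. The three rates also agree with each other if ``polynomially bounded'' is replaced throughout by ``at most $2^{o(n)}$''.
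\end{corollary}

\subsubsection{Protocols without extra memory}

\begin{corollary}\label{cor:noslack}
Let $A$ be arbitrary.
\begin{enumerate}
\item For each $\theta\in(0,1)$, all but at most $\theta n$ values $k\in\{0,\dots,n-1\}$ satisfy
\[
\zeta_k(A)\le(2T_k(A))^{C\log(2n)/\theta}.
\]
\item Every $k$ satisfies $\log\zeta_k(A)\le C\sqrt{n\log(2T_k(A))}$.
\end{enumerate}
\end{corollary}

The exceptional values in the first part depend on $A$. If non-Clifford measurements are allowed, there are no exceptions and the overhead is polynomial.

\begin{theorem}\label{thm:twocopy}
For every $A$, $0\le k\le n$ and $0<\eps\le1/3$, a two-copy protocol with $k$ qubits of memory and general measurements solves Problem~\ref{prob:main} from $O(T_k(A)^4\log(2|A|)/\eps^4)$ copies. This is $O(T_k(A)^5/\eps^4)$.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Measurements & Extra qubits & Values of $k$ & Copies $\times\,\eps^4$ & Pointer\\
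\hline
Clifford & $\lceil\kappa n\rceil$ & all & $(2T)^{O(1/\kappa)}$ & Theorem~\ref{thm:main}\\
Clifford & $\lceil\kappa k\rceil$ & $k\ge1$ & $(2T)^{O(1/\kappa+\log(n/k))}$ & Theorem~\ref{thm:main}\\
Clifford & $0$ & all but $\theta n$ & $(2T)^{O(\log(2n)/\theta)}$ & Corollary~\ref{cor:noslack}\\
Clifford & $0$ & all & $2^{O(\sqrt{n\log2T})}\,T$ & Corollary~\ref{cor:noslack}\\
General & $0$ & all & $O(T^5)$ & Theorem~\ref{thm:twocopy}\\
\hline
\end{tabular}
\caption{Two-copy protocols for the absolute values, in terms of $T=T_k(A)$ and $\kappa,\theta\in(0,1)$. In the fourth row the factor $T$ can be absorbed into the exponential, because $T\le2^{O(n)}$.}
\end{table}

\section{Overview of techniques}

\paragraph{From a protocol to a low-rank state.} For a state $\sigma$ put
\[
a_\sigma(x)=\tr\big(\sqrt\sigma P_x\sqrt\sigma P_x\big).
\]
This measures how nearly $P_x$ preserves $\sigma$. For the maximally mixed state of a stabilizer code it is the indicator of $K^\perp$. Whatever a protocol learns from a copy passes through Kraus operators of rank at most $2^k$. A hybrid argument therefore produces a random state of that rank with $\E\,a_\sigma(x)=\Omega(T^{-2})$ for all $x\in A$. We must round this state to a code.

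\paragraph{From a low-rank state to a biased pair.} The function $\varphi=\E\,a_\sigma$ is the Fourier transform of a probability distribution $p$ on Pauli errors. So a string of $A$ commutes with an error drawn from $p$ with bias $\Omega(T^{-2})$. The rank bound gives a constraint in the other direction. If a set of strings generates the full Pauli algebra of $r$ logical qubits, then any fixed commutation pattern with that set has $p$-probability at most $2^{k-r}$.

It is thus enough to find strings $X$ and errors $Y$ such that the commutation sign is constant on $X\times Y$. The mass of $X$ determines the number of copies, and $\log(1/p(Y))$ bounds the number of extra qubits.

\paragraph{Unbalanced approximate duality.} Finding such a rectangle from a bias is the approximate duality problem of Ben-Sasson and Ron-Zewi~\cite{BZ}. In its usual balanced form a loss of $2^{\Omega(\sqrt n)}$ on each side is unavoidable~\cite{Lovett}, which is too much for $X$. We prove a version in which the two losses trade off against each other (Theorem~\ref{thm:duality}). At one end of the tradeoff, $Y$ has mass $2^{-0.01n}$ and $X$ has mass polynomial in the bias, with no dependence on $n$.

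The proof runs a random walk on each side, and the two walk lengths set the tradeoff. The endpoints remain biased, so by Parseval one walk returns to zero unusually often. We show that the steps of such a returning walk lie in a random subspace of small dimension and small entropy. The cost of naming this subspace is shared among all the steps, so a single step lands in it with good probability. Restricting to it lowers the rank of the commutation matrix by a constant factor, and we iterate.

\section*{Future directions}

\paragraph{Removing the extra memory.} We do not prove a polynomial bound on $\zeta_k$ in terms of $T_k$ at the same $k$, and we know no counterexample. At $k=0$ this is closely related to Question~8 of~\cite{SLH}, which we leave open. Our argument gives the exponent $O(\log 2n)$ there; see Remark~\ref{rem:signs}.

\paragraph{Finding the codes.} Each round of the protocol is a polynomial-size Clifford circuit. However, we give no efficient way to find the distribution over codes, and the constants in our exponents are large.

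\section{Related work}

\paragraph{Memory--sample tradeoffs.} The persistent-memory model, and the use of hybrid arguments in it, go back to Chen, Cotler, Huang and Li~\cite{CCHL}. From~\cite{CGY} we take partial Bell sampling, sign recovery, and the idea of conjugating one good measurement operator by all Paulis. Tao and Shen~\cite{TS} introduced the rank-constrained optimization of $a_\sigma$ as a lower bound certificate. Their bound has the sharp $1/\eps^2$ scaling, but its denominator contains an additive term of order at least $(2^k-1)/|A|$. Our Lemma~\ref{lem:hybrid} loses a square root and has no such term. Lower bounds for particular families, including low-weight strings, appear in~\cite{TS,LowWeight}. Our contribution is the rounding to stabilizer codes, for every $A$.

\paragraph{Clifford measurements without memory.} Fractional colorings were used for single-copy Clifford protocols in~\cite{CGY,KGKB}. Xu et al.~\cite{Xu} showed that Clifford measurements are optimal when the anticommutation graph is $\hbar$-perfect. Stempin, Llorens and Huber~\cite{SLH} found sets with all expectations at least $\eps$ in magnitude and fractional chromatic number $\Omega(\eps^{-2.07})$. So exact rounding to stabilizer states is impossible.

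\paragraph{Additive combinatorics.} The one deep result that we use is the polynomial Freiman--Ruzsa (PFR) theorem of Gowers, Green, Manners and Tao~\cite{GGMT}. The connection between PFR and approximate duality is due to~\cite{BZ,BLZ}. The balanced case of Theorem~\ref{thm:duality} is the bound stated as Conjecture~3.3 in~\cite{Lovett}. In the notation of that theorem, a balanced loss of $2^{O((N^c\gamma)^{1/(c+1)})}$, for an absolute constant $c$, was recently obtained in~\cite{Extractors}.

The device of applying the entropic Balog--Szemer\'edi--Gowers lemma and PFR to two uniform samples of a random subspace appears in~\cite{U4}. We prove the form we need, Lemma~\ref{lem:container}, because the constant in its dimension bound must be close to $1$. Lemma~\ref{lem:return} is an inverse Littlewood--Offord statement in the spirit of~\cite{TV}. Repeated rank reduction is familiar from~\cite{NW}.

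\section{Preliminaries}

\subsection{Pauli strings and stabilizer codes}

For $x=(u,w)\in\F_2^n\times\F_2^n$, let $P_x\in\{I,X,Y,Z\}^{\otimes n}$ be the string proportional to $X^uZ^w$. The symplectic form and the quadratic form $q(x)=u\cdot w$ satisfy
\[
P_xP_y=(-1)^{[x,y]}P_yP_x,\qquad P_x^{\mathsf T}=(-1)^{q(x)}P_x,\qquad q(x+y)=q(x)+q(y)+[x,y].
\]
For every $2^n\times2^n$ matrix $M$ we have the standard identities
\begin{equation}\label{eq:twirl}
\sum_y(-1)^{[x,y]}P_yMP_y=2^n\tr(P_xM)P_x,\qquad \sum_xP_xMP_x^{\mathsf T}=2^nM^{\mathsf T}.
\end{equation}
The Fourier transform is $\widehat f(y)=4^{-n}\sum_xf(x)(-1)^{[x,y]}$, so that $f(x)=\sum_y\widehat f(y)(-1)^{[x,y]}$.

For a subspace $L\le V$ put $r(L)=\frac12(\dim L-\dim(L\cap L^\perp))$. If $K$ is an $[[n,m]]$ code, then $K^\perp/K$ is the label space of the strings on its $m$ logical qubits. Let $A_K$ be the set of nonzero images of $A\cap K^\perp$ in that space. We use the convention $\zeta_k(\emptyset)=1$.

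\begin{lemma}\label{lem:codes}
Let $0\le k\le m\le n$.
\begin{enumerate}
\item $1/\zeta_k(A)=\min_\pi\max_K\pi(K^\perp)$, over distributions $\pi$ on $A$ and $[[n,k]]$ codes $K$.
\item If $r(L)\le k$, then $L\subseteq K^\perp$ for some $[[n,k]]$ code $K$.
\item $\zeta_m(A)\le\zeta_k(A)\le3^{m-k}\zeta_m(A)$. In particular, $\zeta_k(A)\le3^{n-k}$.
\item $\zeta_k(A)\le\zeta_m(A)\max_K\zeta_k(A_K)$, where $K$ ranges over $[[n,m]]$ codes.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 is the minimax theorem.

For part 2, write $L=(L\cap L^\perp)\oplus L_0$, where the form is nondegenerate on $L_0$. Extend $L\cap L^\perp$ to a maximal commuting subspace of $L_0^\perp$. This subspace has dimension $n-r(L)$ and commutes with $L$. Take any $(n-k)$-dimensional subspace of it.

For part 3, shrinking $K$ enlarges $K^\perp$. Conversely, adjoin to $K$ a random one of $X,Y,Z$ on one logical qubit. Each element of $K^\perp$ commutes with it with probability at least $1/3$.

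For part 4, draw $K$ from an optimal distribution for $\zeta_m(A)$. Then draw a code in $K^\perp/K$ from an optimal distribution for $\zeta_k(A_K)$, and take its preimage.
\end{proof}

\subsection{Learning with bounded quantum memory}

\begin{definition}[Persistent memory~\cite{CCHL,CGY}]\label{def:model}
A protocol holds a $k$-qubit register and an unlimited classical transcript. In each of $T$ steps it receives a fresh copy of $\rho$ and applies an instrument with finitely many outcomes, mapping the copy and the register to the register. The instrument may depend on the transcript, to which its outcome is appended. The output is a function of the final transcript. A \emph{two-copy protocol} resets the register at least after every second copy.
\end{definition}

By recording additional outcomes, which the protocol then ignores, we may assume that each outcome has a single Kraus operator.

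\begin{fact}[Sign recovery, {\cite[Theorem 2]{CGY}}]\label{fact:signs}
Given $\eps$-accurate estimates of $|\tr(P\rho)|$ for all $P\in A$, single-copy measurements on $O(\log(2|A|)/\eps^4)$ copies yield $3\eps$-accurate estimates of all $\tr(P\rho)$ with probability at least $9/10$.
\end{fact}

\begin{lemma}\label{lem:bell}
Partial Bell sampling with $k$ qubits of memory estimates all $|\tr(P\rho)|$, $P\in A$, to error $\eps$ with probability at least $9/10$ from $O(\zeta_k(A)\log(2|A|)/\eps^4)$ copies. In particular, $T_k(A)=O(n\zeta_k(A))$.
\end{lemma}

\begin{proof}
In each round draw $K$ independently from the distribution in Definition~\ref{def:zeta}. If $x\in K^\perp$, the Clifford unitary maps $P_x$ to $\pm Q\otimes Z^w$ for a $k$-qubit string $Q$. The outcomes determine $Q\otimes Q$ and the value of $Z^w$ on each copy. Their product is a sign with mean $\tr(P_x\rho)^2$.

By the Chernoff and union bounds, every $x\in A$ receives $\Omega(\log(2|A|)/\eps^4)$ such signs with probability at least $19/20$. By Hoeffding's inequality, all the averages are then accurate to $\eps^2$ with probability at least $19/20$. Output the square roots of their positive parts. The last claim follows from Fact~\ref{fact:signs} with $\eps=1/9$.
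\end{proof}

\subsection{Entropy inequalities}

We write $\Ent$ and $\MI$ for Shannon entropy and mutual information. The entropic Ruzsa distance between random variables in $\F_2^N$ is
\[
d[X;Y]=\Ent(X'+Y')-\tfrac12\Ent(X)-\tfrac12\Ent(Y),
\]
where $X',Y'$ are independent copies of $X,Y$. It is unchanged by translating either argument.

\begin{fact}[Entropic Balog--Szemer\'edi--Gowers, {\cite[Lemma A.2]{GGMT}}, after~\cite{Tao}]\label{fact:bsg}
For jointly distributed $X,Y$ in $\F_2^N$ and $S=X+Y$,
\[
\E_{z\sim S}\,d[(X\mid S=z);(Y\mid S=z)]\le3\MI(X;Y)+2\Ent(S)-\Ent(X)-\Ent(Y).
\]
\end{fact}

\begin{fact}[Entropic PFR, {\cite[Theorem 1.8]{GGMT}}]\label{fact:pfr}
For random variables $X,Y$ in $\F_2^N$ there is a subspace $W$ with $d[X;U_W]+d[Y;U_W]\le11\,d[X;Y]$, where $U_W$ is uniform on $W$.
\end{fact}

We have $2d[X;U_W]=2\Ent(X\bmod W)+\dim W-\Ent(X)$ and $\Ent(X)\le\Ent(X\bmod W)+\dim W$. So Fact~\ref{fact:pfr} with $Y=X$ gives a subspace $W$ such that
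\begin{equation}\label{eq:pfr}
\Ent(X\bmod W)\le11\,d[X;X],\qquad\dim W\le\Ent(X)+11\,d[X;X].
\end{equation}

\section{From persistent memory to low-rank states}

Define
\[
\delta_k(A)=\max_{\cD}\ \min_{x\in A}\ \E_{\sigma\sim\cD}\,a_\sigma(x),
\]
where $\cD$ ranges over finitely supported distributions on $n$-qubit states of rank at most $2^k$. The maximum exists because the vectors $(a_\sigma(x))_{x\in A}$ form a compact set. Put $\delta_k(\emptyset)=1$. By minimax, $\delta_0(A)$ is the parameter $\delta_A$ of~\cite{CGY}.

\subsection{Lower bound}

\begin{lemma}\label{lem:hybrid}
Let $T=T_k(A)$. Then $\delta_k(A)\ge4/(9T^2)$ and $\log(2|A|)\le4T$.
\end{lemma}

\begin{proof}
Fix a protocol with $T$ copies and a string $P=P_x$ in $A$. Let $\rho_0=I/2^n$ and $\rho_P=(I+P)/2^n$. The estimate for $P$ exceeds $1/2$ with probability at least $2/3$ on $\rho_P$, and at most $1/3$ on $\rho_0$. So the two transcript distributions have $\ell_1$ distance at least $2/3$.

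In hybrid $j$, the first $j$ copies are $\rho_0$ and the others are $\rho_P$. Let $\tau_w$ be the subnormalized state of the register when $j-1$ copies of $\rho_0$ have produced the transcript $w$. Let $M_{w,o}$ be the Kraus operators used next. Hybrids $j-1$ and $j$ apply the same channel after step $j$. Their final $\ell_1$ distance is therefore at most
\begin{equation}\label{eq:hybrid}
\sum_{w,o}\big\|M_{w,o}(\tau_w\otimes2^{-n}P)M_{w,o}^\dagger\big\|_1.
\end{equation}

Write $\tau_w=\sum_l|v_{w,l}\rangle\langle v_{w,l}|$ and consider the $2^k\times2^n$ matrices
\[
B=B_{w,l,o}=2^{-n/2}M_{w,o}(|v_{w,l}\rangle\otimes I).
\]
The weights $\tr B^\dagger B$ sum to $1$. They define a distribution $\cD_j$ on the states $\sigma=B^\dagger B/\tr B^\dagger B$. These states have rank at most $2^k$, and $\cD_j$ does not depend on $P$. By the triangle inequality and the polar decomposition of $B$, the sum~\eqref{eq:hybrid} is at most $\E_{\sigma\sim\cD_j}\|\sqrt\sigma P\sqrt\sigma\|_1$.

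H\"older's inequality for Schatten norms gives
\[
\|\sqrt\sigma P\sqrt\sigma\|_1\le\|\sigma^{1/4}\|_4^2\,\|\sigma^{1/4}P\sigma^{1/4}\|_2=\sqrt{a_\sigma(x)}.
\]
Let $\cD$ be the average of $\cD_1,\dots,\cD_T$. Summing over the hybrids and applying Jensen's inequality, we get $2/3\le T\sqrt{\E_{\cD}\,a_\sigma(x)}$ for every $x\in A$. This proves the first claim.

For the second claim, the protocol identifies a uniformly random $P\in A$ from $\rho_P^{\otimes T}$ with probability at least $2/3$. The relative entropy of $\rho_P$ to $\rho_0$ is one bit. The Holevo bound and Fano's inequality give $\frac23\log|A|\le T+1$, and hence $\log(2|A|)\le4T$.
\end{proof}

\subsection{Upper bound with two copies}

\begin{proof}[Proof of Theorem~\ref{thm:twocopy}]
Let $\cD$ attain $\delta_k(A)$ and put $\varphi=\E_\cD\,a_\sigma$. In each round draw $\sigma\sim\cD$. Measure the first copy with the Kraus operators $M_y=2^{-n/2}P_y\sqrt\sigma P_y$, $y\in V$. By~\eqref{eq:twirl},
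\[
\sum_yM_yP_xM_y=a_\sigma(x)P_x.
\]
The case $x=0$ shows that this is an instrument. Its output lies in a known subspace of dimension at most $2^k$, so it can be stored in the register.

When the second copy arrives, embed the register back into $n$ qubits and perform a full Bell measurement. The observed value of $P_x\otimes P_x$ has mean $\varphi(x)\tr(P_x\rho)^2$. Since $\varphi(x)\ge\delta_k(A)$ is known, $O(\log(2|A|)/(\delta_k(A)^2\eps^4))$ rounds determine all absolute values to error $\eps/3$ with probability at least $9/10$. Fact~\ref{fact:signs} and Lemma~\ref{lem:hybrid} finish the proof.
\end{proof}

\subsection{A linear programming relaxation}

\begin{definition}\label{def:lp}
A function $\varphi:V\to\mathbb R$ is \emph{$k$-admissible} if
\[
\varphi(0)=1,\qquad\varphi\ge0,\qquad\widehat\varphi\ge0,\qquad\sum_y\big|\widehat{(-1)^q\varphi}\,(y)\big|\le2^k.
\]
Let $\lambda_k(A)$ be the maximum of $\min_{x\in A}\varphi(x)$ over $k$-admissible $\varphi$.
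\end{definition}

For admissible $\varphi$, the function $\widehat\varphi$ is a probability distribution, so $\varphi\le1$. The last constraint bounds the logarithmic negativity~\cite{VW} of the Bell-diagonal state with weights $\widehat\varphi$.

\begin{lemma}\label{lem:admissible}
If $\sigma$ has rank at most $2^k$, then $a_\sigma$ is $k$-admissible. Hence $\lambda_k(A)\ge\delta_k(A)$.
\end{lemma}

\begin{proof}
Write $R=\sqrt\sigma=\sum_yc_yP_y$ with $c_y$ real. Then $a_\sigma(0)=1$ and $\widehat{a_\sigma}(y)=2^nc_y^2\ge0$. Also $a_\sigma(x)\ge0$, since it is the trace of a product of two positive semidefinite matrices. Using $(-1)^{q(x)+[x,y]}P_x=P_yP_x^{\mathsf T}P_y$ and~\eqref{eq:twirl},
\[
\widehat{(-1)^qa_\sigma}\,(y)=4^{-n}\sum_x\tr\big(RP_xRP_yP_x^{\mathsf T}P_y\big)=(-1)^{q(y)}\,2^{-n}\tr\big(RP_yR^{\mathsf T}P_y\big).
\]
The last trace is nonnegative. By~\eqref{eq:twirl} again, the absolute values sum to $(\tr R)^2\le2^k\tr R^2=2^k$. Finally, admissibility is preserved by averaging.
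\end{proof}

\begin{lemma}\label{lem:coset}
Let $\varphi$ be $k$-admissible and $p=\widehat\varphi$. For every subspace $L$ and every $y_0\in V$,
\[
p(y_0+L^\perp)\le2^{k-r(L)}.
\]
\end{lemma}

\begin{proof}
Put $G(y)=\E_{x\in L}(-1)^{q(x)+[x,y]}$. Squaring and substituting $z=x+x'$ gives
\[
G(y)^2=\E_{z\in L}\Big[(-1)^{q(z)+[z,y]}\,\E_{x\in L}(-1)^{[x,z]}\Big]\le\frac{|L\cap L^\perp|}{|L|}=4^{-r(L)}.
\]
Since $\varphi\ge0$, it follows that
\[
p(y_0+L^\perp)=\E_{x\in L}\,\varphi(x)(-1)^{[x,y_0]}\le\E_{x\in L}\,\varphi(x)=\sum_y\widehat{(-1)^q\varphi}\,(y)\,G(y)\le2^{k-r(L)}.\qedhere
\]
\end{proof}

\section{Unbalanced approximate duality}

This section is classical. The \emph{bias} of two distributions $\mu,\nu$ on $\F_2^N$ is $\E_{x\sim\mu,\,y\sim\nu}(-1)^{x\cdot y}$.

\begin{theorem}\label{thm:duality}
There is an absolute constant $C_1\ge1$ with the following property. Let $\mu,\nu$ be distributions on $\F_2^N$ with bias at least $2^{-\gamma}$, where $\gamma\ge1$. Let $a,b\ge\gamma$ satisfy $ab\ge\gamma N$. Then there are sets $X,Y$ such that $x\cdot y$ is constant on $X\times Y$ and
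\[
\mu(X)\ge2^{-C_1a},\qquad\nu(Y)\ge2^{-C_1b}.
\]
\end{theorem}

\subsection{Containers for a random subspace}

\begin{lemma}\label{lem:container}
Let $E$ be a random subspace of $\F_2^N$, let $U$ be a uniform element of $E$, and put $h=\Ent(U)$. There is a random subspace $L$, jointly distributed with $E$, such that $E\subseteq L$ always and
\[
\E\dim L\le\tfrac98h,\qquad\Ent(L)\le700h.
\]
\end{lemma}

Here $h$ includes the randomness of $E$, and $\Ent(L)$ is the entropy of $L$ as a subspace-valued random variable.

\begin{proof}
If $h=0$, then $E=\{0\}$ and we take $L=E$. Assume $h>0$.

\emph{One step.} We construct a random variable $R$ and a subspace $W_R$ determined by $R$ such that
\begin{equation}\label{eq:step}
\Ent(R)\le660h,\qquad\E\dim W_R\le\tfrac{21}{20}h,\qquad\Ent(U\bmod W_R\mid R)\le\tfrac1{20}h,
\end{equation}
where $U$ is uniform in $E$ conditionally on $(E,R)$.

Given $E$, let $U_1,U_2,\dots$ be independent uniform elements of $E$. Put $g_j=\Ent(U_{j+1}\mid U_1,\dots,U_j)$. By exchangeability,
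\[
g_j-g_{j+1}=\MI(U_{j+1};U_{j+2}\mid U_1,\dots,U_j).
\]
Since $g_0=h$ and $g_{660}\ge0$, this difference is at most $h/660$ for some $0\le j<660$. Let
\[
R=(U_1,\dots,U_j,\ U_{j+1}+U_{j+2}).
\]
Each of its $j+1$ entries has entropy $h$, which gives the first bound in~\eqref{eq:step}. Given $(E,R)$, the variable $U_{j+1}$ is uniform in $E$, so it can serve as $U$. Let $X_R$ have its conditional law given $R$. The conditional law of $U_{j+2}$ is a translate of this law.

Given $U_1,\dots,U_j$, the variables $U_{j+1}$, $U_{j+2}$ and $U_{j+1}+U_{j+2}$ are identically distributed. Applying Fact~\ref{fact:bsg} conditionally and averaging, we get $\E_R\,d[X_R;X_R]\le3h/660$. Choose $W_R$ by applying~\eqref{eq:pfr} to $X_R$. Since $33/660=1/20$ and $\E_R\Ent(X_R)\le h$, the other two bounds follow.

\emph{Iteration.} Start with a constant $Z_0$ and $W_0=\{0\}$. Suppose that $Z_i$ has been constructed and determines $W_i$. Put $e_i=\Ent(U\bmod W_i\mid Z_i)$, with $U$ uniform in $E$ given $(E,Z_i)$.

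Conditionally on each value of $Z_i$, apply the step above to the image of $E$ in $\F_2^N/W_i$. Note that $U\bmod W_i$ is uniform in that image. Let $Z_{i+1}=(Z_i,R)$, and let $W_{i+1}$ be the preimage of $W_R$. Averaging~\eqref{eq:step} over $Z_i$ gives $e_{i+1}\le e_i/20$. Summing geometric series, we have for every $m$
\[
\Ent(Z_m)\le660\cdot\tfrac{20}{19}h<695h,\qquad\E\dim W_m\le\tfrac{21}{19}h<\tfrac98h.
\]
Moreover,
\[
\Pr[E\not\subseteq W_m]\le\E\dim\big((E+W_m)/W_m\big)=\Ent(U\bmod W_m\mid E,Z_m)\le e_m\le20^{-m}h.
\]
Set $L=W_m$ if $E\subseteq W_m$, and $L=\F_2^N$ otherwise. This adds at most $Ne_m$ to the expected dimension. It adds at most the entropy of the indicator of $E\not\subseteq W_m$ to the entropy bound. Both additions tend to zero, so a sufficiently large $m$ proves the lemma.
\end{proof}

\subsection{Random walks that often return}

\begin{lemma}\label{lem:return}
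Suppose that $t\ge1$ independent samples from a distribution $\mu$ on $\F_2^N$ sum to zero with probability at least $2^{-h}$. Then there is a subspace $L$ with
\[
\dim L\le\tfrac54(h+t),\qquad\mu(L)\ge2^{-8000(h+t)/t}.
\]
\end{lemma}

\begin{proof}
Let $\mu_j$ be the law of a sum of $j$ samples, and put $p_0=\mu_t(0)\ge2^{-h}$. Draw $X_1,\dots,X_t$ from $\mu^{\otimes t}$ conditioned on having sum zero.

For a fixed $I\subseteq\{1,\dots,t\}$ of size $j$, the sum $S_I=\sum_{i\in I}X_i$ has law $\mu_j(x)\mu_{t-j}(x)/p_0$. Thus $\E[1/\mu_j(S_I)]\le1/p_0$, and likewise for $\mu_{t-j}$. By Jensen's inequality,
\[
\Ent(S_I)=\log p_0+\E\log\frac1{\mu_j(S_I)}+\E\log\frac1{\mu_{t-j}(S_I)}\le\log\frac1{p_0}\le h.
\]
When $I$ is uniformly random, $S_I$ is a uniform element of $E=\operatorname{span}(X_1,\dots,X_t)$, and its entropy is at most $h'=h+t$. Let $L\supseteq E$ be given by Lemma~\ref{lem:container}.

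For each fixed subspace $L_0$,
\[
\Pr[L=L_0]\le\Pr[E\subseteq L_0]\le\mu(L_0)^t/p_0.
\]
Taking logarithms and averaging gives
\[
t\,\E\log\frac1{\mu(L)}\le\Ent(L)+h\le701h'.
\]
By Markov's inequality, $\log(1/\mu(L))$ exceeds $8000h'/t$ with probability less than $1/10$. Likewise, $\dim L$ exceeds $\frac54h'$ with probability at most $9/10$. Some value of $L$ avoids both events.
\end{proof}

\subsection{Reducing the rank}

\begin{lemma}\label{lem:reduce}
Let $\mu,\nu$ on $\F_2^N$ have bias at least $2^{-\gamma}$, with $\gamma\ge1$. Let $a,b>0$ satisfy $ab\ge\gamma N$ and $N\ge10\max(a,b)$. Then some subspace $L$ of dimension at most $3N/4$ has $\mu(L)\ge2^{-24000a}$ or $\nu(L)\ge2^{-24000b}$.
\end{lemma}

\begin{proof}
Take the positive even integers $t=2\lfloor N/(10a)\rfloor$ and $u=2\lfloor N/(10b)\rfloor$. Then $t\ge N/(10a)$, $u\ge N/(10b)$ and $\gamma tu\le N/25$. In particular $t,u\le N/50$.

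Let $\mu_t$ and $\nu_u$ be the laws of the sums of $t$ and $u$ independent samples. Put $f(y)=\E_{x\sim\mu}(-1)^{x\cdot y}$ and $g(x)=\E_{y\sim\nu}(-1)^{x\cdot y}$. By two applications of Jensen's inequality, the bias of $\mu_t$ and $\nu_u$ is
\[
\E_{y\sim\nu_u}f(y)^t\ge\big(\E_{y\sim\nu_u}f(y)\big)^t=\big(\E_{x\sim\mu}\,g(x)^u\big)^t\ge2^{-\gamma tu}.
\]
The matrix $((-1)^{x\cdot y})$ has operator norm $2^{N/2}$, so this bias is at most $2^{N/2}\|\mu_t\|_2\|\nu_u\|_2$. Hence $\|\mu_t\|_2^2\|\nu_u\|_2^2\ge2^{-1.1N}$. By symmetry, assume $\|\mu_t\|_2^2\ge2^{-0.55N}$.

The quantity $\|\mu_t\|_2^2$ is the probability that $2t$ samples of $\mu$ sum to zero. Apply Lemma~\ref{lem:return} with $2t$ steps and $h=0.55N$. Since $h+2t\le0.6N$, we obtain $\dim L\le3N/4$ and $\log(1/\mu(L))\le2400N/t\le24000a$.
\end{proof}

To iterate, we need the bias to survive a restriction of either side. The bias of a rectangle means the bias of the two conditional distributions.

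\begin{lemma}\label{lem:regular}
Suppose $\mu,\nu$ have bias at least $\eta>0$. There are subsets $X,Y$ of their supports, each of mass at least $\eta/2$, such that $X\times Y$ has bias at least $\eta$. Moreover, $X'\times Y$ and $X\times Y'$ have bias at least $\eta/4$ for all nonempty $X'\subseteq X$ and $Y'\subseteq Y$.
\end{lemma}

\begin{proof}
Let $S(X,Y)=\sum_{x\in X,y\in Y}\mu(x)\nu(y)(-1)^{x\cdot y}$. Choose subsets of the supports maximizing
\[
S(X,Y)-\tfrac\eta4\big(\mu(X)+\nu(Y)\big).
\]
The full supports achieve at least $\eta/2$. Therefore
\[
\mu(X)\nu(Y)\ge S(X,Y)\ge\tfrac\eta2+\tfrac\eta4\big(\mu(X)+\nu(Y)\big)\ge\eta\,\mu(X)\nu(Y).
\]
This gives the claims about the masses and about the bias of $X\times Y$.

Deleting a point $x\in X$ cannot increase the objective. So $\sum_{y\in Y}\nu(y)(-1)^{x\cdot y}\ge\eta/4$ for every $x\in X$. The same holds with the sides exchanged. Averaging over $X'$ or $Y'$ gives the last claim.
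\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:duality}]
By symmetry assume $a\le b$. Put
\[
\gamma_i=\gamma+2i,\qquad c_i=(1+2i)(3/4)^{i/2},\qquad a_i=c_ia,\qquad b_i=c_ib.
\]
We have $c_i\le6$ for all $i\ge0$, and $\sum_ic_i<\infty$. Starting from the supports, we construct nested rectangles $X_i\times Y_i$. The $i$th one has bias at least $2^{-\gamma_i}$, and its matrix $(x\cdot y)$ has $\F_2$-rank $N_i\le(3/4)^iN$. We stop when $N_i\le60b$.

Suppose $N_i>60b$. Then $N_i\ge10\max(a_i,b_i)$ and $a_ib_i\ge\gamma_iN_i$. Also
\[
b<(3/4)^iN\le(3/4)^iab/\gamma,
\]
so $(3/4)^ia>\gamma$. It follows that $b_i\ge a_i\ge(1+2i)\gamma\ge\gamma_i$.

First apply Lemma~\ref{lem:regular} to the conditional distributions on $X_i$ and $Y_i$, with $\eta=2^{-\gamma_i}$. Each side keeps at least a $2^{-\gamma_i-1}\ge2^{-2a_i}$ fraction of its mass.

Next factor the matrix as $x\cdot y=F(x)\cdot G(y)$ with $F(x),G(y)\in\F_2^{N_i}$. Apply Lemma~\ref{lem:reduce}, with parameters $\gamma_i,a_i,b_i$, to the images under $F$ and $G$ of the new conditional distributions. Restrict the side that it selects to the preimage of $L$, and call the result $X_{i+1}\times Y_{i+1}$. Its rank is at most $3N_i/4$. By Lemma~\ref{lem:regular}, its bias is at least $2^{-\gamma_{i+1}}$. Furthermore,
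\[
\mu(X_{i+1})\ge2^{-24002a_i}\mu(X_i),\qquad\nu(Y_{i+1})\ge2^{-24002b_i}\nu(Y_i).
\]

When the process stops, the two sides have masses $2^{-O(a)}$ and $2^{-O(b)}$, and the matrix has at most $2^{60b}$ distinct columns. Let $Y$ be the heaviest class of identical columns. Each row is constant on $Y$. Let $X$ be the heavier of the two resulting classes of rows.
\end{proof}

\section{Rounding to stabilizer codes}

\subsection{The rounding theorem}

\begin{theorem}\label{thm:round}
There is an absolute constant $C_2$ such that, for all $A$ and all integers $k\ge0$ and $s\ge1$ with $m=k+s\le n$,
\begin{align}
\log\zeta_m(A)&\le C_2\,\frac ns\,\log\frac2{\lambda_k(A)},\label{eq:round1}\\
\log\zeta_m(A)&\le4C_2\Big(\frac ms+\log\frac nm\Big)\log\frac2{\delta_k(A)}.\label{eq:round2}
\end{align}
\end{theorem}

\begin{proof}[Proof of~\eqref{eq:round1}]
Take $C_2=2C_1^2$ and $\gamma=\log(2/\lambda_k(A))\ge1$. If $s<C_1\gamma$, the bound $\log\zeta_m(A)\le2n$ from Lemma~\ref{lem:codes}(3) suffices. Otherwise put
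\[
b=s/C_1,\qquad a=2C_1\gamma n/s.
\]
Then $a,b\ge\gamma$ and $ab=\gamma\dim V$.

Let $\varphi$ attain $\lambda_k(A)$, put $p=\widehat\varphi$, and let $\pi$ be any distribution on $A$. Then
\[
\E_{x\sim\pi,\,y\sim p}(-1)^{[x,y]}=\E_{x\sim\pi}\varphi(x)\ge2^{-\gamma}.
\]
The symplectic form is the dot product after a permutation of the coordinates of $y$. So Theorem~\ref{thm:duality} gives sets $X,Y$ such that $[x,y]$ is constant on $X\times Y$ and
\[
\pi(X)\ge2^{-C_2\gamma n/s},\qquad p(Y)\ge2^{-s}.
\]
Let $L=\operatorname{span}X$. The set $Y$ lies in one coset of $L^\perp$, so Lemma~\ref{lem:coset} gives $2^{-s}\le2^{k-r(L)}$. Thus $r(L)\le m$. By Lemma~\ref{lem:codes}(2), $X\subseteq K^\perp$ for an $[[n,m]]$ code $K$. Since $\pi$ was arbitrary, Lemma~\ref{lem:codes}(1) proves~\eqref{eq:round1}.
\end{proof}

The second bound comes from halving the number of logical qubits repeatedly. We first check that this never decreases $\delta_k$.

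\begin{lemma}\label{lem:monotone}
If $K$ is an $[[n,n']]$ code with $n'\ge k$, then $\delta_k(A_K)\ge\delta_k(A)$.
\end{lemma}

\begin{proof}
Let $\Pi_z$ be the joint eigenprojectors of the strings in $K$. For a state $\sigma$ of rank at most $2^k$, write $\Pi_z\sigma\Pi_z=p_z\sigma_z$, omitting zero terms. Each $\sigma_z$ is a state of rank at most $2^k$ on the $n'$ logical qubits. If $x\in K^\perp$, then $P_x$ commutes with every $\Pi_z$ and acts on its range as the corresponding logical string, up to sign.

The quantity $\tr(\sqrt\sigma\sqrt{\sigma'})$ does not decrease when a channel is applied to both states~\cite{Petz}. Use $\sigma'=P_x\sigma P_x$ and the channel $M\mapsto\sum_z\Pi_zM\Pi_z$. This gives $a_\sigma(x)\le\sum_zp_z\,a_{\sigma_z}(x)$. Now average over an optimal distribution of $\sigma$.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:round2}]
Fix $k$ and $s$, and use induction on $n\ge m$. Put $\gamma=\log(2/\delta_k(A))$. By Lemma~\ref{lem:admissible}, the bound~\eqref{eq:round1} holds with $\delta_k$ in place of $\lambda_k$. This settles the case $n\le4m$.

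If $n>4m$, let $n'=\lfloor n/2\rfloor$. Then $n'\ge m$ and $n'-k\ge n/4$, so~\eqref{eq:round1} gives $\log\zeta_{n'}(A)\le4C_2\gamma$. By Lemma~\ref{lem:codes}(4), Lemma~\ref{lem:monotone} and the induction hypothesis,
\[
\log\zeta_m(A)\le4C_2\gamma+4C_2\Big(\frac ms+\log\frac{n'}m\Big)\gamma\le4C_2\Big(\frac ms+\log\frac nm\Big)\gamma.\qedhere
\]
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:hybrid} and~\ref{lem:admissible} give
\begin{equation}\label{eq:chain}
\frac2{\lambda_k(A)}\le\frac2{\delta_k(A)}\le\frac92T^2\le(2T)^3.
\end{equation}
Theorem~\ref{thm:round} now gives both bounds on $\zeta_{k+s}(A)$. The copy counts follow from Lemma~\ref{lem:bell}, Fact~\ref{fact:signs} and the inequality $\log(2|A|)\le4T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
By~\eqref{eq:chain}, a polynomial bound on $T_{\lfloor\alpha n\rfloor}$ gives one on $1/\lambda_{\lfloor\alpha n\rfloor}$. By~\eqref{eq:round1}, the latter gives one on $\zeta_{\lfloor\alpha'n\rfloor}$ for each fixed $\alpha'\in(\alpha,1]$. By Lemma~\ref{lem:bell}, that gives one on $T_{\lfloor\alpha'n\rfloor}$. All three quantities are polynomially bounded at $\alpha=1$, so the three infima agree. Each of these implications also preserves bounds of the form $2^{o(n)}$.
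\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noslack}]
For part 1, put $\ell(k)=\log(2\zeta_k(A))$. This function is nonincreasing, takes values in $[1,3n]$, and equals $1$ for $k\ge n$. Let $s=\lfloor\theta n/\log(3n)\rfloor$. If $s=0$, then $n<\log(3n)/\theta$, and the bound $\zeta_k\le3^n$ suffices. Otherwise, telescoping gives
\[
\sum_{k=0}^{n-1}\log\frac{\ell(k)}{\ell(k+s)}=\sum_{k=0}^{s-1}\log\ell(k)\le\theta n.
\]
All terms on the left are nonnegative, so $\ell(k)\le2\ell(k+s)$ for all but at most $\theta n$ values of $k$. For these values, Theorem~\ref{thm:main} gives
\[
\ell(k)\le2+2C\,\frac ns\log(2T_k(A)),
\]
where the case $k+s>n$ is trivial. Since $n/s\le2\log(3n)/\theta$, part 1 follows.

For part 2, put $\gamma=\log(2T_k(A))$. Lemma~\ref{lem:codes}(3) and Theorem~\ref{thm:main} give $\log\zeta_k(A)\le2s+C\gamma n/s$ for every integer $s\ge1$. When $s>n-k$, the first term alone suffices. Take $s=\lceil\sqrt{\gamma n}\rceil$.
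\end{proof}

\begin{remark}[Clifford sign recovery]\label{rem:signs}
\upshape
The sign stage can also be made Clifford, at an additive cost of $(2/\eps)^{O(\log2n)}$ copies. This is polynomial in $n$ for fixed $\eps$.

Estimate the absolute values to error $\eps/4$. Let $B\subseteq A$ consist of the strings whose estimate exceeds $3\eps/4$, and output zero for the others. Every $P\in B$ has $|\tr(P\rho)|>\eps/2$. Writing $\rho$ as a mixture of pure states and using convexity gives $\delta_0(B)\ge\eps^2/4$. By~\eqref{eq:round2} with $k=0$ and $s=1$,
\[
\zeta_0(B)\le3\zeta_1(B)\le(2/\eps)^{O(\log2n)}.
\]
Measure single copies in stabilizer bases drawn from the corresponding distribution. As in Lemma~\ref{lem:bell}, $O(\zeta_0(B)\log(2|A|)/\eps^2)$ copies determine the signed values on $B$ to error $\eps$.
\end{remark}

\end{document}
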